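# On the Noise That Makes Kernel Methods Consistent without Mixing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Support vector machines (SVMs) are consistent on empirically weakly converging (EWC) data, but only with a regularization sequence that depends on the unknown process. We determine when this dependence can be removed for a hidden process observed through a noisy sensor. For every sensor, either one clipped least-squares SVM, with its regularization fixed in advance, is consistent for all hidden dynamics, or no learning method is. For stationary dynamics, the first case occurs exactly when the sensor has densities with respect to a common measure. For EWC dynamics, it occurs exactly when the sensor is continuous in total variation. We then treat the forecasting of continuous dynamical systems under additive noise. If the noise has a density, the SVM learns every system, with no decay of correlations. If it is nonzero and has no density, no method does. If it is zero, nearest neighbors succeed, but no tuning of an SVM with a smooth kernel does.

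## 1 Introduction

A consistency theorem is most useful when the method it describes can be run without knowing how the data were generated. With independent data, this holds for SVMs: one regularization sequence serves all distributions. Kernel methods are also trained successfully, and in much the same way, on trajectories of dynamical systems, which need not be mixing.

Massiani et al. (2024) introduced empirical weak convergence to explain this success. They show that if the empirical measure has a weak limit, possibly random, then some regularization sequence makes the SVM consistent. That sequence depends on the process, and their theorem gives no way to find it. Some restriction is unavoidable, since no method is consistent on all ergodic processes (Nobel, 1999). The usual response is to restrict the dynamics by a rate of mixing or of decay of correlations.

We leave the dynamics free and ask what is needed of the *observations*. Suppose that each input is drawn from a law $q_s$ determined by a hidden state $s$. Our first main result, Theorem 4.2, characterizes the sensors $q$ for which one method can learn under all hidden dynamics.

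| Hidden dynamics | Necessary and sufficient condition |
|---|---|
| stationary | all $q_s$ have densities with respect to one measure |
| EWC | $s\mapsto q_s$ is continuous in total variation |

Whenever the condition holds, the clipped least-squares SVM with $\lambda_n=n^{-1/3}$ succeeds, without knowing the sensor. The reason is an oracle inequality in which the error of the hidden empirical measure is not divided by $\lambda_n$. It allows Hilbert-valued outputs, and so covers conditional kernel mean embeddings (CKMEs).

Our second main result, Theorem 4.3, concerns an orbit of a continuous map observed with additive noise. Here the next state is a continuous function of the current one, which rules out the counterexamples behind Theorem 4.2. We nevertheless obtain a classification of all centered noise laws with finite variance. In particular, *an SVM with a Gaussian kernel can be tuned to forecast all such systems if, and only if, the noise has a density.*

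Section 2 fixes notation and Section 3 introduces the observation model. Section 4 states the main results. All proofs are in Appendix A.

### 1.1 Related work

**Consistency under dependent sampling.** Steinwart et al. (2009) and Massiani et al. (2024) obtain process-dependent regularization from laws of large numbers. The closest work on forecasting is by Steinwart & Anghel (2009). They tune SVMs in advance for noisy observations of a Lipschitz system with summable decay of correlations. Their noise may be dependent or singular. For independent noise with a density, we remove both of their assumptions on the system. We also show that the decay assumption cannot be removed for general noise, even for $C^\infty$ maps.

Finite-sample bounds are known under quantitative mixing (Hang & Steinwart, 2017) and for ergodic Markov processes (Kachaiev et al., 2026). Without mixing, consistency is known given a bound on the Lipschitz constant or the variation of the regression function (Yakowitz et al., 1999; Morvai et al., 1999).

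**Impossibility results.** Adams & Nobel (1998), Nobel (1999) and Morvai et al. (1999) let a method converge on an auxiliary process and then change the process on a slower time scale. Our lower bounds follow this plan. The new difficulty is to make the change visible through an arbitrary sensor, or to produce it with a continuous deterministic map. Odometers were used against particular estimators by Györfi et al. (1998).

**Smoothing by noise.** Comparing noisy data with the mixture over the empirical measure of the hidden states is the basic idea of compound decision theory (Robbins, 1951). It is also known that regular noise makes optimal costs weakly continuous in the prior (Wu & Verdú, 2012; Kara & Yüksel, 2019). Our sufficiency proof combines these two ideas and is short. Most of the work lies in the converses.

## 2 Preliminaries and notations

### 2.1 Empirical measures and Markov kernels

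State and input spaces are Polish, and $\mathcal G$ is a separable Hilbert space. We write $Pf=\int f\,dP$, and $\|\cdot\|_1$ for the total variation norm.

Let $\eta_n^S=n^{-1}\sum_{i\le n}\delta_{S_i}$. A process $S$ is *EWC* almost surely (a.s.), or in probability, if $\eta_n^S$ converges weakly in that sense to a random probability measure $P$, its *limit measure*.

A stationary process is EWC a.s., and $P$ is the conditional law of $S_1$ given the invariant $\sigma$-algebra. In that case, Mourier's ergodic theorem gives $\eta_n^S\Gamma\to P\Gamma$ a.s. in norm, for every bounded Borel map $\Gamma$ into a separable Banach space (Krengel, 1985, Section 4.2).

A Markov kernel $q=(q_s)$ is *dominated* if there is a probability measure $\mu$ with $q_s\ll\mu$ for all $s$. It is *TV-continuous* if $s\mapsto q_s$ is continuous for $\|\cdot\|_1$. A TV-continuous kernel is dominated by $\sum_j2^{-j}q_{s_j}$, where $(s_j)$ is dense.

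### 2.2 Elements of statistical learning theory

We use the square loss. For a law $J$ on $\mathcal X\times\mathcal G$ with input marginal $Q$ and regression function $g_J$, the excess risk of $f$ is
$$\mathcal E_J(f)=\int\|f-g_J\|^2\,dQ .$$
A *learning method* maps each sample $Z_{1:n}$ to a function $f_n:\mathcal X\to\mathcal G$, and is jointly Borel in the sample and the argument. It is *consistent* if $\mathcal E_J(f_n)\to0$ in probability, and *strongly consistent* if this holds a.s. The target $J$, specified in Section 3, may be random.

### 2.3 Kernels and SVMs

Fix a continuous kernel $k$ on $\mathcal X$ with $k(x,x)\le1$. We assume that its reproducing kernel Hilbert space $\mathcal H_k$ is dense in $L_2(Q)$ for every probability measure $Q$. Gaussian and Matérn kernels on $\mathbb R^d$ qualify. Every Polish space has such a kernel: embed it in the Hilbert cube and restrict a universal kernel (Christmann & Steinwart, 2010).

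Let $\mathcal H=\mathcal G\otimes\mathcal H_k$ be the space with kernel $k\,\mathrm{Id}_{\mathcal G}$, and set
$$f_{n,\lambda}=\arg\min_{f\in\mathcal H}\ \frac1n\sum_{i=1}^n\|Y_i-f(X_i)\|^2+\lambda\|f\|_{\mathcal H}^2 .$$
The *clipped SVM* $\bar f_{n,\lambda}$ projects the values of $f_{n,\lambda}$ onto the ball of a given radius $M$. We call $(\lambda_n)$ *admissible* if
$$\lambda_n\to0\qquad\text{and}\qquad\liminf_n\lambda_n\sqrt n/\log n>0 .$$

## 3 Noisy observations

### 3.1 Definition and first properties

**Definition 3.1.** Let $S$ be a process in $\mathcal S$ and $p$ a Markov kernel from $\mathcal S$ to $\mathcal X\times\mathcal G$. A process $Z=(X,Y)$ *observes $S$ through $p$* if there are a filtration $(\mathcal F_n)$ and a lag $\ell\ge1$ such that $S_n$ is $\mathcal F_n$-measurable, $Z_n$ is $\mathcal F_{n+\ell}$-measurable, and
$$\mathbb P[Z_n\in\cdot\mid\mathcal F_n]=p_{S_n}.$$
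The input marginals $q_s$ of $p_s$ form the *sensor*.

Let $r(s,x)$ be a jointly measurable version of the conditional mean of the output under $p_s$. We always assume
$$\|r\|\le M,\qquad V:=\sup_s\int\|y\|^2\,dp_s<\infty .$$
The SVM knows only $M$.

If $S$ has limit measure $P$, the target is $J=\int p_s\,dP(s)$. When $p$ is weakly continuous or $S$ is stationary, the martingale law of large numbers shows that $J$ is the limit measure of $Z$. Consistency then has the meaning given to it by Massiani et al. (2024).

Suppose that $q$ is dominated by $\mu$, with jointly measurable densities $\kappa(s,x)$. Define
$$\Gamma(s)=\kappa(s,\cdot)\,\big(1,r(s,\cdot)\big)\in L_1(\mu;\mathbb R\times\mathcal G),\qquad \Delta_n=\|\eta_n^S\Gamma-P\Gamma\|_{L_1}.$$
The number $\Delta_n$ measures how much of the difference between $\eta_n^S$ and $P$ remains visible through the sensor.

**Proposition 3.2.** *We have $\Delta_n\to0$ a.s. in each of the following cases:*

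*(a) $S$ is stationary and $q$ is dominated;*

*(b) $S$ is EWC a.s., $q$ is TV-continuous, and $r(\cdot,x)$ is continuous for every $x$.*

*If $S$ in (b) is only EWC in probability, then $\Delta_n\to0$ in probability.*

### 3.2 Examples and connections

**Measurement noise.** Let $S_{n+1}=T(S_n)$ and $O_n=h(S_n)+\varepsilon_n$, where $T$ is continuous and $h$ is bounded and continuous. Let the noise be i.i.d., independent of $S$, centered and square integrable, with a Lebesgue density. Then
$$X_n=(O_n,\dots,O_{n+j-1}),\qquad Y_n=O_{n+j}$$
observes $S$ with lag $j+1$. Translation is continuous in $L_1$, so case (b) covers every EWC orbit.

**Process noise.** Let $X$ be a Markov chain and $Y_n=\psi(X_{n+1})$, with $\psi$ a bounded feature map, as for a CKME. Take $S_n=X_{n-1}$ and $\ell=2$. The sensor is then the transition kernel itself, and $r$ does not depend on $s$.

**Feedback.** With $\ell=1$, Definition 3.1 includes the data sets of transition pairs of Massiani et al. (2024). The next hidden state may depend on all earlier observations.

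**Strong convergence.** Massiani et al. also consider convergence of the empirical measure in total variation. That forces a purely atomic limit. Proposition 3.2 gives convergence in total variation of the averaged input laws $n^{-1}\sum_iq_{S_i}$, which carries no such restriction.

## 4 Consistency of kernel methods

### 4.1 An oracle inequality

**Theorem 4.1.** *Let $Z$ observe $S$ with a dominated sensor. With probability at least $1-4\ell(1+V)/(n\lambda^2)$, every $g\in\mathcal H$ satisfies*
$$\mathcal E_J(\bar f_{n,\lambda})\le\mathcal E_J(g)+\lambda\big(1+2\|g\|_{\mathcal H}^2\big)+\big[(1+M)^2+(1+\|g\|_\infty)^2\big]\Delta_n. \tag{1}$$
*Along an admissible sequence, (1) holds a.s. for all large $n$. The clipped SVM is then strongly consistent if $\Delta_n\to0$ a.s., and consistent if $\Delta_n\to0$ in probability.*

The coefficient of $\Delta_n$ does not involve $\lambda$. The regularization therefore need not wait for the hidden empirical measure.

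The inequality also turns a speed of EWC into a learning rate, as Massiani et al. (2024) ask. If $\Gamma$ is Lipschitz, then $\Delta_n$ is at most a constant times the Wasserstein distance $W_1(\eta_n^S,P)$. This holds for Lipschitz dynamics in Gaussian noise. If also $g_J\in\mathcal H$, the choice $\lambda_n=\log n/\sqrt n$ gives
$$\mathcal E_J(\bar f_{n,\lambda_n})=O\big(\log n/\sqrt n+W_1(\eta_n^S,P)\big)\quad\text{a.s.}$$

### 4.2 The sensors that allow learning

Fix any Markov kernel $q$ from $\mathcal U$ to $\mathcal X$. A *hidden process* is now a process $S=(U,Y)$ with $\|Y_n\|\le M$. Given $S$, the inputs $X_n$ are independent with laws $q_{U_n}$, and the learner sees $(X_n,Y_n)$. This is Definition 3.1 with $p_{(u,y)}=q_u\otimes\delta_y$.

**Theorem 4.2.** *Fix an admissible sequence. The following are equivalent:*

1. *$q$ is dominated;*
2. *the clipped SVM is strongly consistent for every stationary hidden process;*
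3. *some method, which may depend on $q$, is consistent for every stationary ergodic hidden process with labels $\pm1$.*

*The following are also equivalent:*

4. *$q$ is TV-continuous;*
5. *the clipped SVM is strongly consistent for every hidden process that is EWC a.s.;*
6. *some method, which may depend on $q$, is consistent for every deterministic EWC hidden sequence with labels $\pm1$.*

The noiseless sensor $q_u=\delta_u$ on $[0,1]$ is not dominated. The theorem thus contains Nobel's impossibility result for regression and identifies every sensor to which it extends.

It also shows what is lost in passing from stationarity to EWC. On $[0,1]$, let $q_{1/j}$ have density $1+\cos(2\pi jx)$ and let $q_0$ be uniform. This sensor is dominated, and $u\mapsto q_u(B)$ is continuous for every Borel set $B$. It allows learning under all stationary dynamics, but not under all EWC dynamics.

### 4.3 Forecasting dynamical systems

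A *system* consists of a continuous self-map $T$ of a compact subset of the ball of radius $M$ in $\mathbb R^d$, and an orbit $S_{n+1}=T(S_n)$ that is EWC a.s. The data are
$$X_n=S_n+\varepsilon_n,\qquad Y_n=X_{n+1}.$$
The noise is i.i.d. and independent of $S$. Its law $\nu$ is centered and has finite variance.

Call $k$ *smooth* if it is $C^2$ and the evaluations of $f$ and $\partial_1f$ at distinct points are linearly independent functionals on $\mathcal H_k$. Gaussian kernels and Matérn kernels of order greater than one are smooth.

**Theorem 4.3.**

*(i) If $\nu$ has a Lebesgue density, the clipped SVM with any admissible sequence is strongly consistent for every system.*

*(ii) If $\nu$ has no density and $\nu\ne\delta_0$, then for $M$ large enough no method is consistent for all systems. This remains true if $\nu$ is known, $S$ is stationary, and $T$ is a uniquely ergodic homeomorphism of a Cantor set.*

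*(iii) If $\nu=\delta_0$, the nearest neighbor rule is strongly consistent for every system. If $k$ is smooth, no rule that selects $\lambda$ from the sample makes the clipped SVM consistent for all systems, even for those whose orbit converges to a periodic orbit.*

Part (ii) applies to an arbitrarily small singular component, for instance to Gaussian noise that vanishes with small positive probability. The first claim of (iii) is classical (cf. Kulkarni & Posner, 1995). The second shows that the process-dependent sequence of Massiani et al. cannot always be found from data, even when learning is possible.

The maps in (ii) are only continuous. For two-point noise, smoothness does not help.

**Proposition 4.4.** *Let $d=1$ and $\nu=\frac12(\delta_{-1}+\delta_1)$. Every method is inconsistent for some stationary ergodic orbit in $[-2,2]$ of a $C^\infty$ map.*

## 5 Conclusion and outlook

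For a process observed through a sensor, learning without knowledge of the dynamics is possible exactly when a standard SVM with fixed regularization achieves it. For stationary dynamics, the condition is that the observation model has a likelihood, which is a routine assumption in state-space modeling.

Our positive results use the square loss, a known bound on the conditional means, and noise with finite memory. It would be useful to know which noise processes with long memory can take its place. We also leave open whether Theorem 4.3(ii) holds for smooth ergodic systems under every noise law that it covers.

## References

Adams, T. M. and Nobel, A. B. On density estimation from ergodic processes. *Ann. Probab.*, 26, 1998.

Christmann, A. and Steinwart, I. Universal kernels on non-standard input spaces. *NeurIPS*, 2010.

Györfi, L., Morvai, G., and Yakowitz, S. Limits to consistent on-line forecasting for ergodic time series. *IEEE Trans. Inf. Theory*, 44, 1998.

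Hang, H. and Steinwart, I. A Bernstein-type inequality for some mixing processes and dynamical systems with an application to learning. *Ann. Statist.*, 45, 2017.

Kachaiev, O., Villa, S., and Rosasco, L. Learning ergodic dynamical systems from a finite trajectory. arXiv:2607.22399, 2026.

Kara, A. D. and Yüksel, S. Robustness to incorrect priors in partially observed stochastic control. *SIAM J. Control Optim.*, 57, 2019.

Kechris, A. S. *Classical Descriptive Set Theory*. Springer, 1995.

Krengel, U. *Ergodic Theorems*. De Gruyter, 1985.

Kulkarni, S. R. and Posner, S. E. Rates of convergence of nearest neighbor estimation under arbitrary sampling. *IEEE Trans. Inf. Theory*, 41, 1995.

Massiani, P.-F., Trimpe, S., and Solowjow, F. On the consistency of kernel methods with dependent observations. *ICML*, 2024. arXiv:2406.06101.

Morvai, G., Kulkarni, S. R., and Nobel, A. B. Regression estimation from an individual stable sequence. *Statistics*, 33, 1999.

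Nobel, A. B. Limits to classification and regression estimation from ergodic processes. *Ann. Statist.*, 27, 1999.

Parthasarathy, K. R. On the category of ergodic measures. *Illinois J. Math.*, 5, 1961.

Robbins, H. Asymptotically subminimax solutions of compound statistical decision problems. *Second Berkeley Symposium*, 1951.

Steinwart, I. and Anghel, M. Consistency of support vector machines for forecasting the evolution of an unknown ergodic dynamical system from observations with unknown noise. *Ann. Statist.*, 37, 2009.

Steinwart, I., Hush, D., and Scovel, C. Learning from dependent observations. *J. Multivariate Anal.*, 100, 2009.

Wu, Y. and Verdú, S. Functional properties of minimum mean-square error and mutual information. *IEEE Trans. Inf. Theory*, 58, 2012.

Yakowitz, S., Györfi, L., Kieffer, J., and Morvai, G. Strongly consistent nonparametric forecasting and regression for stationary ergodic sequences. *J. Multivariate Anal.*, 71, 1999.

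## A Proofs

In each impossibility proof, we assume that a method is consistent on the whole class and derive a contradiction. We may project its values onto a ball that contains the values of all regression functions. This does not increase the excess risk, and convergence in probability then implies convergence in mean.

### A.1 Proofs for Section 3

*Proof of Proposition 3.2.* The space $L_1(\mu;\mathbb R\times\mathcal G)$ is separable. The map $\Gamma$ is bounded, and Borel by Fubini's theorem. Case (a) is therefore Mourier's theorem.

In case (b), dominated convergence gives
$$\|\Gamma(s')-\Gamma(s)\|\le(1+M)\|q_{s'}-q_s\|_1+\int\|r(s',x)-r(s,x)\|\,dq_s(x)\to0\quad\text{as }s'\to s .$$
If $P_n\to P$ weakly, Skorokhod's representation provides variables $W_n\to W$ a.s. with these laws. Hence $\|P_n\Gamma-P\Gamma\|\le\mathbb E\|\Gamma(W_n)-\Gamma(W)\|\to0$. Thus $P\mapsto P\Gamma$ is continuous, which gives both modes of convergence. ∎

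### A.2 Proofs for Section 4.1

*Proof of Theorem 4.1.* Let $J_n=n^{-1}\sum_{i\le n}p_{S_i}$ and $\phi(x)=k(\cdot,x)$. Define the Hilbert-valued map $\Xi(x,y)=(\phi(x)\otimes\phi(x),\,y\otimes\phi(x))$, and set $\zeta_n=\|\eta_n^Z\Xi-J_n\Xi\|$.

Along each residue class modulo $\ell$, the variables $\xi_i=\Xi(Z_i)-p_{S_i}\Xi$ are martingale differences with $\mathbb E\|\xi_i\|^2\le1+V$. Hence $\mathbb E\zeta_n^2\le\ell(1+V)/n$, and the event $\{\zeta_n\le\lambda/2\}$ has at least the stated probability.

Along each class, $\sum_i\xi_i/(\sqrt i\log(i+1))$ is an $L_2$-bounded martingale and converges a.s. Kronecker's lemma gives $\zeta_n=o(\log n/\sqrt n)$ a.s. So for an admissible sequence, $\zeta_n\le\lambda_n/2$ for all large $n$.

We now prove (1) on the event $\{\zeta_n\le\lambda/2\}$. For a law $I$, write
$$D_I(f)=\int\big(\|f(x)\|^2-2\langle y,f(x)\rangle\big)\,dI ,$$
which is the risk up to a constant. The Hilbert–Schmidt norm dominates the operator norm, so every $f\in\mathcal H$ satisfies
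$$|D_{\eta_n^Z}(f)-D_{J_n}(f)|\le\zeta_n\big(\|f\|_{\mathcal H}^2+2\|f\|_{\mathcal H}\big)\le\lambda\|f\|_{\mathcal H}^2+\lambda/2 .$$
Clipping does not increase $D_{J_n}$, because $\|r\|\le M$. Using the minimality of $f_{n,\lambda}$, we get
$$D_{J_n}(\bar f_{n,\lambda})\le D_{\eta_n^Z}(f_{n,\lambda})+\lambda\|f_{n,\lambda}\|_{\mathcal H}^2+\lambda/2\le D_{J_n}(g)+2\lambda\|g\|_{\mathcal H}^2+\lambda .$$

Write $\eta_n^S\Gamma-P\Gamma=(a,b)$. Every bounded measurable $f$ satisfies
$$|D_{J_n}(f)-D_J(f)|=\Big|\int\big(\|f\|^2a-2\langle f,b\rangle\big)\,d\mu\Big|\le(1+\|f\|_\infty)^2\Delta_n .$$
Applying this to $\bar f_{n,\lambda}$ and to $g$ proves (1).

If $\Delta_n\to0$ a.s., then a.s. $\limsup_n\mathcal E_J(\bar f_{n,\lambda_n})\le\inf_{g\in\mathcal H}\mathcal E_J(g)=0$. Convergence in probability follows by passing to subsequences. ∎

### A.3 Proofs for Section 4.2

*Proof of Theorem 4.2.* Proposition 3.2 and Theorem 4.1 give 1⇒2 and 4⇒5. The implications 2⇒3 and 5⇒6 are immediate after rescaling the labels.

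**Proof of 6⇒4.** Suppose that $u_j\to u$ and $\|q_{u_j}-q_u\|_1\ge c>0$. Let the hidden sequence equal $(u,1)$ at odd times and $(u_j,-1)$ at even times in $(n_{j-1},n_j]$, where $n_0=0$.

To choose $n_j$, consider the sequence that continues with $u_j$ forever. It is EWC. Its input law is $(q_u+q_{u_j})/2$, and its regression function is $g_j=d(q_u-q_{u_j})/d(q_u+q_{u_j})$. By the Cauchy–Schwarz inequality,
$$q_ug_j=\tfrac12\int g_j^2\,d(q_u+q_{u_j})\ge c^2/4 .$$
Consistency gives $n_j>n_{j-1}$ with $\mathbb E[q_uf_{n_j}]\ge c^2/8$.

The final sequence satisfies all these inequalities. It is EWC with input law $q_u$ and regression function $0$, so consistency requires $\mathbb E[q_uf_n]\to0$. This is a contradiction.

**Proof of 3⇒1.** Suppose that $q$ is not dominated.

*Step 1: a set on which $q$ is nowhere dominated.* A Borel map from a Polish space to a second countable space becomes continuous under a finer Polish topology with the same Borel sets (Kechris, 1995, Theorem 13.11). We may thus assume that $u\mapsto q_u$ is weakly continuous.

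Call $B\subset\mathcal U$ *$\epsilon$-small* if there is a probability measure $\mu$ such that, for all $u\in B$, the part of $q_u$ singular to $\mu$ has mass at most $\epsilon$. By mixing the measures, a countable union of $\epsilon$-small sets is $\epsilon$-small. In the same way, $q$ would be dominated if $\mathcal U$ were $1/j$-small for every $j$.

Fix $\epsilon>0$ such that $\mathcal U$ is not $\epsilon$-small, and remove all open $\epsilon$-small sets. By the Lindelöf property, their union is $\epsilon$-small. What remains is a nonempty closed set $F$ in which no nonempty relatively open set is $\epsilon$-small.

*Step 2: infinitely many visible bits.* For finite words $w$ over $\{-1,1\}$, we construct nonempty relatively open sets $V_w\subset F$, starting with $V_\emptyset=F$. Suppose that those of length $t-1$ are given.

First choose points $u_{w-}\in V_w$ arbitrarily. Then, one word at a time, choose $u_{w+}\in V_w$ and a Borel set $B_w$ with $q_{u_{w+}}(B_w)>\epsilon$, such that $B_w$ is null for all measures previously chosen at this level. This is possible because $V_w$ is not $\epsilon$-small.

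Removing later sets from earlier ones makes the $B_w$ disjoint and preserves these properties. By inner regularity we may take them compact. There are then continuous functions $\varphi_w:\mathcal X\to[0,1]$ with disjoint supports such that
$$q_{u_{w+}}\varphi_w-q_{u_{w-}}\varphi_w>\epsilon .$$
Choose neighborhoods $V_{w\pm}$ of $u_{w\pm}$ on which this inequality persists for all pairs of points. We take their closures inside $V_w$, and their diameters at most $2^{-t}$ in a complete metric.

Each infinite word $\omega$ now determines a point $u(\omega)\in\bigcap_tV_{\omega_{\le t}}$, which depends continuously on $\omega$. If $\omega$ is uniform and $X\sim q_{u(\omega)}$, then
$$\mathbb E[\omega_t\,\varphi_{\omega_{<t}}(X)]\ge\epsilon/2\quad\text{for all }t. \tag{2}$$
Let $Q$ be the law of this $X$.

*Step 3: the processes.* We will choose positions $t_1<t_2<\cdots$ and rates $\delta_j>0$. Let $(h_{j,n})_n$ be a stationary Markov chain on the functions $\{-1,1\}^{t_j-1}\to\{-1,1\}$. At each step it is redrawn uniformly with probability $\delta_j$, and otherwise kept.

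Let the labels $Y_n$ and the digits $\omega^n_t$ with $t\notin\{t_1,t_2,\dots\}$ be uniform signs. These signs and the chains are all independent. Set
$$\omega^n_{t_j}=Y_n\,h_{j,n}(\omega^n_{<t_j}),\qquad U_n=u(\omega^n).$$
This process is a factor of a product of mixing processes, so it is stationary and ergodic. At each time, $\omega^n$ is uniform and independent of $Y_n$. Its input law is thus $Q$ and its regression function is $0$.

The auxiliary process $(j,h)$ uses the same rule before position $t_j$, a fixed function $h$ in place of $h_{j,n}$, and independent uniform digits after position $t_j$. It is also stationary and ergodic with input law $Q$, but now $Y_n=\omega^n_{t_j}h(\omega^n_{<t_j})$. Let $g_h$ be its regression function.

The function $\sum_wh(w)\varphi_w$ is bounded by one. Testing $g_h$ against it and averaging over uniform $h$ cancels the cross terms, so (2) gives
$$\mathbb E_h\,Q|g_h|\ge\mathbb E_h\,\mathbb E\Big[\omega_{t_j}h(\omega_{<t_j})\sum_wh(w)\varphi_w(X)\Big]\ge\epsilon/2 .$$

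*Step 4: the parameters.* Put $t_0=0$ and $n_0=1$. At stage $j$, choose $t_j$ with
$$n_{j-1}^2\,2^{-(t_j-t_{j-1}-1)}\le2^{-j}.$$
The auxiliary processes $(j,h)$ are now defined. By consistency, there is $n_j>n_{j-1}$ such that $\mathbb E\,Q|f_{n_j}|\ge\epsilon/3$ under their uniform mixture over $h$. Set $\delta_j=2^{-j}/n_j$.

Compare the first $n_j$ steps of the full process with this mixture. The function $h_{j,n}$ stays constant except with probability $2^{-j}$. For $i>j$, the $n_j$ words formed by the digits strictly between $t_{i-1}$ and $t_i$ are distinct except with probability $2^{-i}$. When they are distinct, the digits at position $t_i$ read the $i$-th chain at distinct arguments. Given the labels and all earlier digits, they are then independent uniform signs.

The two samples can therefore be coupled to agree except with probability $2^{1-j}$. Under the full process, $\mathbb E\,Q|f_{n_j}|\ge\epsilon/3-2^{1-j}$. This contradicts consistency. ∎

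### A.4 Proofs for Section 4.3

Part (i) of Theorem 4.3 follows from Theorem 4.1 and the first example of Section 3.2.

*Proof of Theorem 4.3(ii).* The orbit will alternate between two Cantor sets. On one of them, some digits stay frozen for a long time. The absolutely continuous part of the noise hides this, while the singular part does not.

*Step 1: geometry.* Write $\nu=\nu'+\nu''$, with $\nu'$ absolutely continuous and $\nu''\ne0$ singular. Since $\nu$ is not a point mass, there are distinct points $u''\in\operatorname{supp}\nu''$ and $u\in\operatorname{supp}\nu$.

Let $\Theta=\{0,1\}^{\mathbb N}$ carry the uniform measure. Choose a homeomorphism $\Psi$ from $\Theta$ onto a set $C\subset\mathbb R^d$ of diameter less than $|u''-u|/2$, such that the image measure $\mu$ is centered and has a bounded density. A product of $d$ symmetric Cantor sets of positive length, with interleaved digits, will do.

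Let $\rho$, $\rho'$ and $\rho''$ be the densities of $\mu*\nu$, $\mu*\nu'$ and $\mu*\nu''$. The measure with density $v\mapsto\int\rho(x-v)\rho''(x)\,dx$ has $u''-u$ in its support. Hence this density is positive at some $v$ with $|v|>\operatorname{diam}C$. Take $M\ge|v|+\operatorname{diam}C$, and define
$$\rho_0=\rho(\cdot-v),\qquad I(\sigma)=\int\frac{\rho_0\,\sigma}{\rho_0+\sigma}\,dx\quad(\sigma\ge0),$$
with $0/0=0$. The integrand is at most $\rho_0$ and is 1-Lipschitz in $\sigma$. It is strictly increasing in $\sigma$ where $\rho_0>0$. Since $\int\rho_0\rho''>0$,
$$4\gamma:=I(\rho)-I(\rho')>0 .$$

*Step 2: the systems.* Write $\oplus$ for coordinatewise addition modulo 2, and $\theta+1$ for addition with carry. For an injection $\pi:\mathbb N\to\mathbb N$, let $\pi_*\theta$ have digit $\theta_i$ at position $\pi(i)$ and zeros elsewhere. For $\alpha,\beta\in\Theta$, set
$$a(\theta)=v+\Psi(\theta\oplus\alpha),\qquad b(\theta)=\Psi(\pi_*\theta\oplus\beta),\qquad T:\ a(\theta)\mapsto b(\theta)\mapsto a(\theta+1).$$
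The map $T$ is a homeomorphism of the Cantor set $a(\Theta)\cup b(\Theta)$. It is conjugate to the dyadic odometer, hence uniquely ergodic. We start it in its invariant measure.

Let $\mu_{\pi,\beta}$ be the law of $b(\theta)$, let $m_{\pi,\beta}$ be its mean, and let $\rho_{\pi,\beta}$ be the density of $\mu_{\pi,\beta}*\nu$. The input density is $(\rho_0+\rho_{\pi,\beta})/2$. Consistency therefore implies $\Lambda(f_n)\to\Lambda(g_J)$ in mean, where
$$\Lambda(f)=|v|^{-2}\int\langle f,v\rangle\rho_0\,dx .$$
With $w=\rho_0/(\rho_0+\rho_{\pi,\beta})$, the definition of the regression function gives
$$|v|^2\Lambda(g_J)=\mathbb E\big[\langle b(\theta),v\rangle\,w(a(\theta)+\varepsilon)+\langle a(\theta+1),v\rangle\,w(b(\theta)+\varepsilon)\big].$$

Now draw $\alpha$ and $\beta$ independently and uniformly, and put $A_n(\pi)=\mathbb E\Lambda(f_n)$. Each of $a(\theta)$ and $a(\theta+1)$ is independent of $(\theta,\beta)$ and has mean $v$. Bounded convergence yields
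$$A_n(\pi)\to A(\pi):=\mathbb E_\beta\Big[|v|^{-2}\langle m_{\pi,\beta},v\rangle\int w\rho_0\,dx+I(\rho_{\pi,\beta})\Big]. \tag{3}$$
If $\pi$ is a bijection, then $\mu_{\pi,\beta}=\mu$, and so $A(\pi)=I(\rho)$.

*Step 3: frozen digits.* Suppose that the range of $\pi$ is $\mathbb N\setminus(N,L]$. We claim that
$$A(\pi)\le I(\rho')+\gamma \tag{4}$$
if $N$ is large, and $L$ is large given $N$.

Let $d_N\to0$ be the largest diameter of the image under $\Psi$ of a cylinder of length $N$. The measures $\mu_{\pi,\beta}$ and $\mu$ give the same mass to each such image, so they can be coupled within distance $d_N$. Thus $|m_{\pi,\beta}|\le d_N$. By continuity of translation in $L_1$, also $\|(\mu_{\pi,\beta}-\mu)*\nu'\|_1\to0$ as $N\to\infty$, uniformly in $L$ and $\beta$.

Choose a compact Lebesgue-null set $B$ with $\nu''(B^c)\le\gamma/4$. The measure $\mu_{\pi,\beta}$ is carried by $2^N$ sets of diameter at most $d_L$. Hence $\mu_{\pi,\beta}*\nu''$ has mass at most $\gamma/4$ outside a union $E$ of $2^N$ translates of the closed $d_L$-neighborhood of $B$. Consequently,
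$$I(\rho_{\pi,\beta})\le I(\rho')+\|(\mu_{\pi,\beta}-\mu)*\nu'\|_1+\gamma/4+\int_E\rho_0\,dx .$$
For fixed $N$, the volume of $E$ tends to zero as $L\to\infty$, uniformly in $\beta$. This proves (4).

*Step 4: indistinguishability.* Suppose that $\pi$ and $\pi'$ agree on $\{1,\dots,N'\}$. Except with probability $n2^{-N'}$, the first $n$ additions to $\theta$ change only its first $N'$ digits. On this event, $\theta+i=\theta\oplus e_i$ for $i\le n$, with $e_i$ supported on those digits. Then
$$b(\theta+i)=\Psi(\pi_*e_i\oplus\tilde\beta),\qquad\tilde\beta=\pi_*\theta\oplus\beta .$$
The word $\tilde\beta$ is uniform and independent of $(\theta,\alpha)$, and $\pi_*e_i=\pi'_*e_i$. Using the same $\tilde\beta$ for both injections makes the samples agree on this event. Therefore
$$|A_n(\pi)-A_n(\pi')|\le2Mn2^{-N'}/|v| . \tag{5}$$

*Step 5: diagonalization.* We define $\pi$ on growing initial segments. At stage $j$, take $N$ larger than all arguments and values used so far, and take $N$ and $L$ large enough for (4). Extend the current partial map to a permutation of $\{1,\dots,N\}$, and then by $i\mapsto i+L-N$ for $i>N$. Call the result $\pi_j$.

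By (3) and (4), some $n_j\ge j$ satisfies $A_{n_j}(\pi_j)\le I(\rho')+2\gamma$. Fix $\pi=\pi_j$ on $\{1,\dots,N'\}$, where $N'\ge N$ makes the bound (5) at most $\gamma$ for $n=n_j$.

The resulting $\pi$ is a bijection, so $A_n(\pi)\to I(\rho)$. But $A_{n_j}(\pi)\le I(\rho')+3\gamma=I(\rho)-\gamma$ for all $j$. This is a contradiction. ∎

*Proof of Theorem 4.3(iii).* Every $x\in\operatorname{supp}P$ lies in the closure of the orbit. By continuity, the nearest neighbor prediction at $x$ tends to $T(x)$. Bounded convergence gives the first claim.

For the second claim, we keep all states on the first coordinate axis. The SVM then takes its values on that axis, so we can work on the line. Since $k$ is $C^2$, its feature map is $C^1$. There is thus a modulus of continuity $\omega$ with
$$|f'(x)-f'(x')|\le\|f\|_{\mathcal H_k}\,\omega(|x-x'|)\qquad(|x|,|x'|\le M). \tag{6}$$

Suppose that distinct states $s_1,\dots,s_N$ have been fixed, together with a nondegenerate closed interval $I\subset[-M/2,M/2]$ that contains none of them. Choose distinct interior points $x$, $y$ and $y+\gamma$ of $I$, with $\gamma>0$. For small $\delta>0$ and $x_0\in I$, let $g\in\mathcal H_k$ have minimal norm subject to
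$$s_1\mapsto\cdots\mapsto s_N\mapsto x_0,\qquad x\mapsto y\mapsto x+\delta\mapsto y+\gamma\mapsto x,\qquad g'(y)=g'(y+\gamma)=\delta^2 .$$
Rewrite the condition at $x+\delta$ as $(g(x+\delta)-g(x))/\delta=\gamma/\delta$. As $\delta\to0$, the constraint functionals converge in norm to a linearly independent family. Hence $g$ exists and $\|g\|\le C/\delta$, with $C$ independent of small $\delta$ and of $x_0$.

Choose $\tau>0$ with $[x,x+\tau]\subset I$ and $C\omega(\tau)\le\gamma/4$. For $\delta<\tau$, the mean value theorem and (6) give $|g'-\gamma/\delta|\le\gamma/(4\delta)$ on $[x,x+\tau]$. The multiplier of the four-cycle therefore lies in $[\gamma^2\delta^2/2,\,2\gamma^2\delta^2]$. Fix $\delta<\tau$ so small that $2\gamma^2\delta^2<1/2$ and $\tau\gamma/(4\delta)>2M$.

By (6), the fourth iterate of $g$ is an injective contraction on a neighborhood of $x$ that does not depend on $x_0$. Take $x_0\ne x$ close enough to $x$. Its orbit stays in $I$ and converges to the cycle without reaching it, so its points are distinct. The orbit of $s_1$ under $g$ is thus a system whose limit measure is uniform on the cycle.

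Since $g$ fits these data exactly, $\|f_{n,\lambda}\|\le\|g\|\le C/\delta$ for every $\lambda$. By consistency, the selected clipped SVM converges to $g$ on the cycle. So does its unclipped version $f_n$, because $|g|\le M/2$ there. For some $n>N$ we therefore have $f_n(x+\delta)-f_n(x)\ge\gamma/2$.

By (6), $f_n'\ge\gamma/(4\delta)$ on $[x,x+\tau]$, so $f_n$ increases by more than $2M$ there. Hence $|f_n|>M$ on a nondegenerate closed interval $I'\subset I$. Choose $I'$ at most half as long as $I$ and disjoint from $s_1,\dots,s_{n+1}$. Keep these states and repeat the construction with $I'$.

The resulting sequence of distinct states converges to the point $s_\infty$ common to all the intervals. The map $s_i\mapsto s_{i+1}$, $s_\infty\mapsto s_\infty$ is continuous, and the limit measure is $\delta_{s_\infty}$. At infinitely many times, the clipped prediction at $s_\infty$ is $\pm M$. The excess risk is then at least $M^2/4$, a contradiction. ∎

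*Proof of Proposition 4.4.*

*Step 1: the systems.* Let $\sigma$ be the shift on $\{-1,1\}^{\mathbb N}$, and let $x(\theta)=\sum_{i\ge1}\theta_i3^{-i}$. With $\xi_i$ independent and uniform on $[-1,1]$, put
$$h(x)=\frac x4+\frac1{20}\sum_{i\ge0}\xi_ix^i .$$
On $[-\frac12,\frac12]$ we have $|h|\le\frac14$ and $h'>0$. Define
$$a(\theta)=1+h(x(\theta)),\qquad b(\theta)=-1+h(x(\theta)),\qquad T:\ a(\theta)\mapsto b(-\theta)\mapsto a(\sigma\theta).$$
We have $x(-\theta)=-x(\theta)$ and $x(\sigma\theta)=3x(\theta)-\theta_1$. Thus $T$ agrees with an analytic function on each of finitely many disjoint compact intervals covering its domain, and it extends to a $C^\infty$ map.

For a shift-invariant law $m$, let $P_m$ be the equal mixture of the laws of $a(\theta)$ and $b(-\theta)$, where $\theta\sim m$. This measure is $T$-invariant, and it is ergodic if $m$ is. Let $e_n(m)$ be the mean excess risk, averaged over $h$, when the initial state and an independent test state both have law $P_m$. Consistency gives $e_n(m)\to0$ for ergodic $m$.

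*Step 2: $e_n$ is lower semicontinuous on atomless laws.* The Bayes risk is an infimum over bounded continuous predictors, so it is upper semicontinuous in $m$. By Fatou's lemma, so is its average over $h$.

The mean risk of the method has the form $\iint F(\theta,\theta')\,dm\,dm$. Here $F$ is the expectation of a bounded Borel function of the values of $h$ at the points $\pm x(\sigma^i\theta)$ and $\pm x(\sigma^i\theta')$, $0\le i\le n$. For atomless $m$, these $N=4(n+1)$ points are a.s. distinct.

Given $(\xi_i)_{i\ge N}$, the values of $h$ at $N$ distinct points are the image of a uniform vector under an invertible affine map, by the Vandermonde formula. This map depends continuously on the points, so the law of the values is TV-continuous in the points. Hence $F$ is continuous $m\otimes m$-almost everywhere, and the mean risk is continuous at $m$.

*Step 3: Baire category.* Write $\bar m$ for the image of $m$ under $\theta\mapsto-\theta$. The atomless invariant laws with $m=\bar m$ form a $G_\delta$ subset $\mathfrak M$ of a compact metrizable space. The ergodic ones, being extreme invariant laws, form a $G_\delta$ subset of $\mathfrak M$.

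They are also dense, by a standard block construction (cf. Parthasarathy, 1961). Cut time into blocks of length $L$ with a uniform random phase. Fill each block independently, according to $m$ with probability $1-1/L$ and with coin tosses otherwise. The resulting law is ergodic and atomless, and it tends to $m$ as $L\to\infty$. For $m\in\mathfrak M$, it is symmetric if the coin is fair and not symmetric if the coin is biased.

The closed sets $\{m\in\mathfrak M:e_n(m)\le1/10\text{ for all }n\ge n_0\}$, $n_0\ge1$, cover the ergodic laws in $\mathfrak M$. By Baire's theorem, one of them has nonempty interior. Using a biased coin, we find in this interior a law $m^*=(m+\bar m)/2$, where $m$ is ergodic and $m\ne\bar m$.

*Step 4: the contradiction.* The distinct ergodic laws $m$ and $\bar m$ are mutually singular. On $[-\frac14,\frac14]$, the input laws for $m$, $\bar m$ and $m^*$ coincide and have mass $\frac12$.

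Under $m$ or $\bar m$, an input in this interval a.s. reveals whether the state is of type $a$ or $b$. The regression function there has absolute value at least $\frac34$. Under $m^*$, the two types are conditionally equally likely, so the regression function there has absolute value at most $\frac14$.

A sample drawn under $m^*$ comes from $m$ or from $\bar m$, and the method is consistent for each. Hence
$$\liminf_ne_n(m^*)\ge\tfrac12\big(\tfrac34-\tfrac14\big)^2=\tfrac18>\tfrac1{10},$$
which contradicts Step 3. ∎
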